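# On the limits of spectral starting approximations for functional iteration methods in queueing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functional iterations for the minimal nonnegative solution $G$ of $X=\sum_{i\ge0}A_iX^i$, for positive recurrent Markov chains of M/G/1 type. Favati and Meini proposed starting from a low rank matrix $X_0=W\Lambda V^t$ that shares $h$ eigenpairs with $G$, where $V$ is a free parameter. They bounded the rate of convergence, assuming that the iteration converges. We show that no choice of $V$ can remove this assumption. For the natural iteration, a rule that selects a real $X_0$ of this form from the $h$ dominant eigenpairs alone can guarantee convergence if and only if $h\le2$. The generalized inverse can fail already for $h=2$. For every sufficiently large $h$ we also construct a single chain, with positive blocks and arbitrarily light load, on which the natural, traditional and $U$-based iterations fail to converge to $G$ for every $V$.

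## 1 Introduction

The stationary analysis of a Markov chain of M/G/1 type rests on the minimal nonnegative solution $G$ of

$$X=A(X),\qquad A(X)=\sum_{i\ge0}A_iX^i, \tag{1}$$

where the $A_i$ are nonnegative $k\times k$ matrices with row stochastic sum [1], [8]. Our matrices are the transposes of those in [4]. A splitting $A(z)=K(z)+zH(z)$ with nonnegative coefficients defines the functional iteration

$$X_{n+1}=(I-H(X_n))^{-1}K(X_n),\quad n\ge0. \tag{2}$$

The *natural*, *traditional* and *$U$-based* iterations correspond to $H=0$, $H=A_1$ and $H(z)=(A(z)-A_0)/z$, respectively. For a positive recurrent chain, they converge to $G$ if $X_0$ is zero or stochastic. Their rates were analyzed by Meini [7] and Guo [5].

Favati and Meini [4] obtained a better bound on the rate by putting more spectral information into $X_0$. Suppose that $GW=W\Lambda$, where $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_h)$ and $W$ has $h$ independent columns. The first column is $\mathbf e=(1,\dots,1)^t$, and the eigenpairs are closed under conjugation. Their starting matrix is

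$$X_0=W\Lambda V^t,\qquad V^tW=I. \tag{3}$$

We call (3) a *spectral start*. If $\Lambda$ is nonsingular, the spectral starts are exactly the matrices of rank $h$ with $X_0W=W\Lambda$. The bound in [4] involves only the eigenvalues of $G$ that are not shared, and the experiments there show large savings.

That bound is conditional on convergence, because (3) may have negative entries. In [4], $V^t$ is taken to be the generalized inverse of $W$, and the iterates are observed to become nonnegative after a few steps in many experiments. Searching for a $V$ with $X_0\ge0$ is mentioned as an alternative, with existence left open.

Later work does not seem to settle the matter. The global convergence theorems of Bini, Latouche and Meini [2] cover a larger family of iterations, but concern zero or stochastic starts. The shift technique of He, Meini and Rhee [6] was extended to several eigenvalues by Bini and Meini [3]. It contains the same free matrix $V$ and, as we shall see, meets the same obstacle.

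In this paper we prove two impossibility results, both with the dominant eigenvalues shared.

– Suppose that a real spectral start is chosen from $(W,\Lambda)$ alone. Then convergence of the natural iteration can be guaranteed if and only if $h\le2$ (Theorem 5). Blocks of size $h+25$ suffice to defeat any rule with $h\ge3$.

– If $h$ is large enough, even full knowledge of the chain does not help. There is one chain on which all three classical iterations fail for every $V$ (Theorem 6), although the rate bound of [4] for the natural iteration is as small as we wish.

The second result yields a lower bound on the rank of convergent starts and a counterexample for the multiple shift.

Both proofs average an unknown matrix over a finite group. This idea comes from the theory of projections in Banach spaces; see Rudin [9]. In the second proof we arrange for the iteration itself to compute the average, so that the relevant part of $X_2$ no longer depends on $V$. The classical logarithmic growth of Fourier projections then pushes an eigenvalue out of the unit disk.

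Section 2 collects the tools and the positive results. Section 3 treats rules based on the eigenpairs, Section 4 constructs the chain on which every choice fails, and Section 5 draws two consequences.

## 2 Convergent starting approximations

We make the usual irreducibility and aperiodicity assumptions [2, Section 2.2]. Let $\boldsymbol\alpha^t$ be the stationary vector of $A(1)$. The *load* is $\ell=\boldsymbol\alpha^tA'(1)\mathbf e$, and we call the chain positive recurrent if $\ell<1$. The boundary blocks play no role. Set

$$S(z)=\sum_{j\ge0}S_jz^j,\qquad S_j=\sum_{i>j}A_iG^{i-j-1}.$$

We use the following known facts (see [1] and [2, Section 2.2 and Theorem 13]). If $\ell<1$, then $G$ is stochastic and is the only stochastic solution of (1). Moreover, (2) converges to $G$ from every stochastic $X_0$, and the spectral radius $\rho(S(1))$ is less than $1$.

Comparing coefficients gives

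$$zI-A(z)=(I-S(z))(zI-G). \tag{4}$$

Since $I-S(\lambda)$ is nonsingular for $|\lambda|\le1$, it follows that

$$A(\lambda)\mathbf x=\lambda\mathbf x,\quad|\lambda|\le1\quad\Longrightarrow\quad G\mathbf x=\lambda\mathbf x. \tag{5}$$

We order the eigenvalues of $G$ by nonincreasing modulus, and call the first $h$ *dominant* if $|\lambda_h|>|\lambda_{h+1}|$. For the natural iteration, the rate bound of [4, Theorems 2 and 3] is $\max_{i>h}\rho(S(\lambda_i))$, which is at most $\rho(S(1))$.

Let $\mathcal W$ be the range of $W$. The spectral starts are the matrices $X_0=G\Pi$, where $\Pi=WV^t$ is any projector onto $\mathcal W$. They satisfy $X_0^j=G^j\Pi$ for $j\ge1$.

Matrix polynomials are always evaluated with the argument on the right, as in (1). We denote the coordinate vectors by $\mathbf e_j$ and the infinity norm by $\|\cdot\|$. The cyclic permutation matrix $C_p$ has ones in the positions $(j,j+1)$, with indices modulo $p$.

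The next lemma needs no sign condition on the coefficients.

**Lemma 1** *If $X_n\mathbf x=\zeta\mathbf x$, then $A(X_n)\mathbf x=A(\zeta)\mathbf x$. If also $A(\zeta)\mathbf x=\zeta\mathbf x$, then every later iterate of (2) that is defined has the eigenpair $(\zeta,\mathbf x)$.*

**Proof.** The first statement is immediate. For the second, observe that
$$K(X_n)\mathbf x=K(\zeta)\mathbf x=\zeta(I-H(\zeta))\mathbf x=\zeta(I-H(X_n))\mathbf x.$$
Hence $X_{n+1}\mathbf x=\zeta\mathbf x$. □

There are two simple ways of ensuring convergence.

**Theorem 2** *Let the chain be positive recurrent. For $h\le2$, a stochastic spectral start can be computed from $(W,\Lambda)$. For every $h$, the set of stochastic matrices $X_0$ with $X_0W=W\Lambda$, of unrestricted rank, is a nonempty polytope determined by $(W,\Lambda)$. The iteration (2) converges to $G$ from all these matrices.*

**Proof.** For $h=1$ take $X_0=\mathbf e\mathbf e_1^t$. For $h=2$ the second eigenvector $\mathbf w$ can be taken real, and it is not constant. Let $w_a$ and $w_b$ be its largest and smallest entries. The matrix
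$$\Pi=\frac{(\mathbf w-w_b\mathbf e)\mathbf e_a^t+(w_a\mathbf e-\mathbf w)\mathbf e_b^t}{w_a-w_b}$$
is stochastic, has range in $\mathcal W$, and fixes $\mathbf e$ and $\mathbf w$. Thus $G\Pi$ is a stochastic spectral start, and it depends only on $(W,\Lambda)$. The polytope contains $G$, and convergence holds because the starts are stochastic. □

## 3 Choosing the starting approximation from the eigenpairs

A *rule of order $h$* assigns a real spectral start to each pair $(W,\Lambda)$ of $h$ eigenpairs. No continuity or computability is required. We call the rule *safe* if the natural iteration converges to $G$ from this start, for every positive recurrent chain whose $h$ dominant eigenpairs are $(W,\Lambda)$.

We first give a test for failure. Let $G$ be stochastic, let $a$ be a state, and let $\zeta>1$. Define $\mathbf v=\mathbf v(\zeta)$ by

$$v_a=1,\qquad (G\mathbf v)_j=\zeta v_j\quad(j\ne a). \tag{6}$$

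The solution is unique and continuous in $(G,\zeta)$. Its entry $v_j$ is the expectation of $\zeta^{-\tau}$, where $\tau$ is the time taken by the finite chain $G$ to reach $a$ from $j$. In particular, $0\le v_j\le1/\zeta$ for $j\neq a$.

**Lemma 3** *Let $G$ be a positive stochastic matrix whose rows $a$ and $b$ are equal, $a\ne b$. Let $X_0=G\Pi$, where $\Pi$ is a real projector onto an invariant subspace of $G$. Suppose that*

$$(X_0\mathbf v(\zeta_0))_b>\zeta_0\quad\text{for some }\zeta_0>1. \tag{7}$$

*Then there is a positive recurrent chain with three nonzero blocks, $A_0>0$ and minimal solution $G$, whose natural iterates $X_n$, $n\ge1$, have a common eigenvalue $\zeta>1$.*

**Proof.** Let $\boldsymbol\pi^t>0$ be the stationary vector of $G$. For $0<\theta<1$, $\eta>0$ and $N\ge2$, put
$$A(z)=G+\theta\,\mathbf e_a\mathbf e_b^t(zI-G)+\eta(z^N-1)\mathbf e_a\boldsymbol\pi^t.$$
Then $A(G)=G$ and $A(1)\mathbf e=\mathbf e$. For fixed $\theta$ and sufficiently small $N\eta$, the block $A_0$ is positive and $\ell\le\theta+N\eta<1$. In that case $G$ is the minimal solution.

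Since $\boldsymbol\pi^tX_0^N=\boldsymbol\pi^t\Pi$, we have
$$X_1=G+\theta\,\mathbf e_a\mathbf e_b^t(X_0-G)+\eta\,\mathbf e_a\boldsymbol\pi^t(\Pi-I).$$
By (6), the equations $A(\zeta)\mathbf v=\zeta\mathbf v$ and $X_1\mathbf v=\zeta\mathbf v$ hold in every row other than $a$. In row $a$, we use $(G\mathbf v)_a=(G\mathbf v)_b=\zeta v_b$ to write them as

$$\eta=\eta_N(\zeta):=\frac{\zeta(1-v_b)}{(\zeta^N-1)\boldsymbol\pi^t\mathbf v},\qquad g(\zeta)+\eta\,\boldsymbol\pi^t(\Pi-I)\mathbf v=0, \tag{8}$$

where $g(\zeta)=(1-\theta)\zeta v_b+\theta(X_0\mathbf v)_b-\zeta$.

By (7), we can fix $\theta$ so that $g(\zeta_0)>0$. Since $\mathbf v$ and $\zeta v_b$ are bounded, $g(\zeta')<0$ for some $\zeta'>\zeta_0$. On $[\zeta_0,\zeta']$ the function $\eta_N$ is positive and continuous, and $N\eta_N\to0$ uniformly. For large $N$, the intermediate value theorem therefore gives a solution of (8) with $N\eta$ as small as required. Lemma 1 completes the proof. □

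The rule used in [4] takes $\Pi$ to be the orthogonal projector.

**Theorem 4** *The generalized inverse rule of order $2$ is not safe. It fails on a chain with $k=20$ and $\lambda_3=\dots=\lambda_{20}=0$.*

**Proof.** Take states $o,a,b$, thirteen middle states and four outer states. For $0\le\mu<1/3$, define a stochastic matrix $G_\mu$ as follows.

– The state $o$ is absorbing.

– The states $a$ and $b$ move to $a$ with probability $\mu$, and otherwise to $o$.

– The middle states move to $a$.

– The outer states move to a fixed middle state with probability $3\mu$, and otherwise to $o$.

This matrix is triangular in a suitable ordering, with eigenvalues $1,\mu,0,\dots,0$. An eigenvector $\mathbf w$ for $\mu$ has the entry $0$ at $o$, $\mu$ at $a$ and $b$, $1$ at the middle states and $3$ at the outer states.

Set $G=tG_\mu+(1-t)\mathbf e\mathbf e^t/20$. Its eigenvalues are $1,t\mu,0,\dots,0$. For $t\mu>0$, its two dominant eigenvectors span $\mathcal W=\mathrm{span}(\mathbf e,\mathbf w)$. Let $\Pi$ be the orthogonal projector onto this span.

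At $\mu=0$ we have $\sum w_j=25$ and $\sum w_j^2=49$, so $\Pi_{oj}=(49-25w_j)/355$. If also $t=1$, then $\mathbf v(\zeta)$ equals $1$ at $a$, $1/\zeta$ at the middle states and $0$ elsewhere. Hence
$$(G\Pi\mathbf v(\zeta))_b=\frac{49+312/\zeta}{355}\longrightarrow\frac{361}{355}\quad\text{as }\zeta\downarrow1.$$
Thus (7) holds for some $\zeta_0$. By continuity it persists for small $\mu>0$ and for $t<1$ close to $1$. Lemma 3 then applies. □

Theorem 2 repairs this example by changing $V$. From $h=3$ on, no rule can do so in general.

**Theorem 5** *A safe rule of order $h$ exists if and only if $h\le2$. For every $h\ge3$ and every rule of order $h$, there is a positive recurrent chain with $k=h+25$ and $|\lambda_h|>|\lambda_{h+1}|$ on which the resulting natural iterates $X_n$, $n\ge1$, have a common eigenvalue greater than $1$.*

**Proof.** By Theorem 2 we only need to consider $h\ge3$. Take 28 main states $(c,m)\in\mathbb Z_4\times\mathbb Z_7$ and $h-3$ further states. For $1/2<t\le1$, the stochastic matrix
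$$\Theta=tC_4+\tfrac{1-t}{2}(I+C_4^2)$$
has eigenvalues $1$, $\pm\mathrm it$ and $1-2t$.

Define $r(c,m)=0$ if $m=0$, if $(c,m)=(0,1)$, or if $c=3$ and $m\ne1$. Otherwise let $r(c,m)=1$. Let $G'$ move $(c,m)$ to $(c',r(c,m))$ with probability $\Theta_{cc'}$, and let the further states be absorbing. Put
$$G=tG'+(1-t)\mathbf e\mathbf e^t/k.$$
The rows $a=(0,1)$ and $b=(0,0)$ are equal.

On the main states, $G'$ acts as $\Theta$ on vectors that depend only on $c$. At $t=1$ it is a deterministic map whose only cycle is $\mathbb Z_4\times\{0\}$. Its other 24 eigenvalues on these states therefore tend to zero as $t\to1$. For $t<1$ close to $1$, the $h$ dominant eigenvalues of $G$ are thus $1$, $\pm\mathrm it^2$, and $t$ with multiplicity $h-3$. The next modulus is $t(2t-1)<t^2$.

The corresponding eigenvectors are $\mathbf e$, the vectors $(\pm\mathrm i)^c$ extended by zero, and the vectors of zero sum that are constant on the main states. Their span $\mathcal W$ does not depend on $t$. Let $\Pi_0$ be the orthogonal projector onto $\mathcal W$.

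For $t=1$ and $\zeta\downarrow1$, the vector $\mathbf v(\zeta)$ tends to the indicator of the states that reach $a$. Its means over $m$, for $c=0,1,2,3$, are $6/7,6/7,6/7,1/7$. On the main states, $\Pi_0$ takes these means and removes their alternating component, which is $\frac5{28}(-1)^c$. Since $b$ moves to $(1,0)$,
$$(G\Pi_0\mathbf v(\zeta))_b\longrightarrow\frac67+\frac5{28}=\frac{29}{28}.$$
We may therefore fix $\zeta_0>1$, and then $t<1$ close to $1$, so that $G\Pi_0$ satisfies (7). This fixes $(W,\Lambda)$.

Let $G\Pi$ be the start selected by the rule. The projector $\Pi$ is real, because $G$ is nonsingular on $\mathcal W$. For $g\in\mathbb Z_4\times\mathbb Z_7$, let $J_g$ be the permutation matrix that translates the main states by $g$ and fixes the others.

The space $\mathcal W$ is the sum of three entire joint eigenspaces of the $J_g$. The average of the matrices $J_g^{-1}\Pi J_g$ is a projector onto $\mathcal W$ that commutes with every $J_g$. It must vanish on the other joint eigenspaces, so it equals $\Pi_0$. Consequently $GJ_g^{-1}\Pi J_g$ satisfies (7) for some $g$.

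Apply Lemma 3 to this start, and replace the resulting $A(z)$ by $J_gA(z)J_g^{-1}$. Each column of $W$ is an eigenvector of $J_g$, so the new chain still has the dominant eigenpairs $(W,\Lambda)$. Its failing start is $J_gGJ_g^{-1}\Pi=G\Pi$. □

## 4 A chain on which every choice fails

In Theorem 5 the chain depends on $V$. We now fix the chain first.

**Theorem 6** *Let $0<\varepsilon<1$ and $R>1$. For every sufficiently large $h$ there is a chain with block size $k=2\lfloor2h/3\rfloor$ and finitely many blocks $A_0,\dots,A_d$, all positive, with the following properties. The load and $\rho(S(1))$ are less than $\varepsilon$. The eigenvalues of $G$ are simple and nonzero, and $|\lambda_h|>|\lambda_{h+1}|$. For every real or complex matrix $X_0$ of rank $h$ that shares the $h$ dominant eigenpairs of $G$:*

1. *the natural and traditional iterates satisfy $\rho(X_n)\ge R$ and $\rho(X_{n+1}-X_n)\ge2R$ for all $n\ge3$;*
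2. *the $U$-based iteration either breaks down, or all its iterates $X_n$, $n\ge2$, have a common eigenvalue of modulus greater than $1$.*

We first build an equation of size $p=k/2$ whose coefficients may have either sign. We then realize it as a quotient of a Markov chain.

Fix $0<\delta<\varepsilon/1000$, and set
$$p=\lfloor2h/3\rfloor,\qquad u=\delta/p,\qquad\gamma=2^{-1/p},\qquad\omega=e^{2\pi\mathrm i/p}.$$
Let $T$ be the matrix $\gamma C_p$ with its last row halved, and let $T_u=(1-u)T$. Then $T^p=I/4$, and the eigenvalues of $T$ are $\mu_m=\gamma^2\omega^m$, $m\in\mathbb Z_p$. The spectral projectors
$$P_m=\frac1p\sum_{j=0}^{p-1}\mu_m^{-j}T^j$$
have all their diagonal entries equal to $1/p$.

Let $\mathcal D\subset\mathbb Z_p$ consist of $\pm1,\dots,\pm\lfloor(2p-h)/2\rfloor$, together with $0$ if $h$ is odd. It has $2p-h$ elements, and will index the eigenvalues that are not shared. Put
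$$Q=\sum_{m\in\mathcal D}P_m,\qquad P=I-Q,\qquad\Gamma=T(I+\eta P),$$
where $\eta>0$ is small enough that $(1+\eta)\gamma<1$. These matrices are real and commute with one another and with $T$. Define the row vectors

$$\psi(z)=-\delta\,\mathbf e_p^tT\sum_{j=2}^{p+1}z^jT_u^{-j}(zI-\Gamma),\qquad\mathbf f^t=\delta^2\mathbf e_p^tT^2Q. \tag{9}$$

The following identity is what eliminates $V$.

**Lemma 7** *If a matrix $Y$ satisfies*

$$YP=\Gamma P,\qquad QY=T_uQ, \tag{10}$$

*then $\psi(Y)=\mathbf f^t$.*

**Proof.** Let $E=Y-\Gamma$. Then $E=EQ$, $QE=-uTQ$ and $QY^j=T_u^jQ$. Therefore
$$\psi(Y)=-\delta\,\mathbf e_p^tT\sum_{j=2}^{p+1}T_u^{-j}EY^j=-\delta\,\mathbf e_p^tT\sum_{j=2}^{p+1}T^{-j}(PEQ-uTQ)T^j.$$
For $m\notin\mathcal D$ and $m'\in\mathcal D$, the sum multiplies $P_mEP_{m'}$ by $\sum_{j=2}^{p+1}\omega^{j(m'-m)}=0$. So $PEQ$ contributes nothing. The remaining terms add up to $-puTQ=-\delta TQ$. □

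Put $\kappa=(1-u)+u(1-u)^2$, $\sigma=1-u+u^2$ and $\kappa'=(1-u)/\sigma$. These numbers lie in $(0,1]$ and tend to $1$ as $p\to\infty$.

**Lemma 8** *For all sufficiently large $h$ there are $\zeta_1,\zeta_2$ of modulus greater than $1$, with $\zeta_1,\bar\zeta_1,\zeta_2,\bar\zeta_2$ distinct, such that*

$$\frac{\delta^2}{p}\sum_{m\in\mathcal D}\frac{\mu_m^2}{\zeta_1-\kappa\mu_m}=1,\qquad\frac{\delta^2}{p}\sum_{m\in\mathcal D}\frac{\zeta_2\mu_m}{\zeta_2-\kappa'\mu_m}=(1-u)\sigma. \tag{11}$$

**Proof.** Regard the two left-hand sides as analytic functions of $\zeta$ on $|\zeta|>1$. Since $|\mathcal D|/p\to1/2$ and $\gamma,\kappa,\kappa'\to1$, they converge as Riemann sums, uniformly on compact sets. The first limit is
$$\Phi(\zeta)=\frac{\delta^2}{2\pi}\int_{-\pi/2}^{\pi/2}\frac{e^{2\mathrm i\theta}}{\zeta-e^{\mathrm i\theta}}\,d\theta=\frac{\delta^2}{\pi}\sum_{j\ge1}\frac{(-1)^j\zeta^{-2j}}{2j+1}.$$
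The second is $\Phi(\zeta)+\delta^2/\pi$, because $\zeta\mu/(\zeta-\mu)=\mu+\mu^2/(\zeta-\mu)$.

On the imaginary axis,
$$\Phi(\mathrm iy)=\frac{\delta^2}{\pi}\sum_{j\ge1}\frac{y^{-2j}}{2j+1}$$
decreases from $+\infty$ to $0$ as $y$ runs over $(1,\infty)$. Hence there are distinct $y_1,y_2>1$ with $\Phi(\mathrm iy_1)=1$ and $\Phi(\mathrm iy_2)=1-\delta^2/\pi$. By Hurwitz's theorem, the equations (11) have solutions that tend to $\mathrm iy_1$ and $\mathrm iy_2$. □

From now on $h$ is fixed. Note that $\zeta_1$ and $\zeta_2$ do not depend on $\eta$. The real polynomial $q(z)=\det(zI-\Gamma)\det(zI-T_u)$ has all its zeros in the open unit disk. For $N\ge2$, define

$$B(z)=\sum_{i=0}^dB_iz^i=(1-u)\Gamma+u\Gamma^{-1}z^2+\mathbf e_p\psi(z)+z^Nq(z)L(z). \tag{12}$$

Here $L$ is the real matrix polynomial of degree at most $5$ determined by the conditions

$$B(\zeta_1)=RI,\qquad B(R)=-RI,\qquad B(-R)=RI,\qquad B(\zeta_2)=\zeta_2I \tag{13}$$

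and their conjugates. All six interpolation nodes lie outside the closed unit disk, so the coefficients of $L$ tend to zero exponentially as $N\to\infty$. Observe that $B_0=(1-u)\Gamma$, $B_1=0$ and $B(\Gamma)=\Gamma$.

**Lemma 9** *Let $\Pi$ be any projector onto the range of $P$, and iterate on the equation $Y=B(Y)$ from $Y_0=\Gamma\Pi$. For the natural and traditional iterations there is $\mathbf x\ne0$ such that $Y_n\mathbf x=(-1)^{n-1}R\mathbf x$ for $n\ge3$. For the $U$-based iteration, $\zeta_2$ is an eigenvalue of every $Y_n$, $n\ge2$, that is defined.*

**Proof.** The natural and traditional iterations coincide, since $B_1=0$. Write $H(z)=(B(z)-B_0)/z$.

*First step.* We have $Y_0^j=\Gamma^j\Pi$ for $j\ge1$. The last two terms of (12) are divisible by $z^2$ and vanish at the nonsingular matrix $\Gamma$. Hence they vanish at $Y_0$, and so do their quotients by $z$. The natural and $U$-based iterations thus give, respectively,
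$$Y_1=(1-u)\Gamma+u\Gamma\Pi,\qquad Y_1=(1-u)(I-u\Pi)^{-1}\Gamma.$$
Since $\Pi P=P$ and $Q\Pi=0$, both matrices satisfy (10). Their eigenvalues are therefore $(1+\eta)\mu_m$ for $m\notin\mathcal D$ and $(1-u)\mu_m$ for $m\in\mathcal D$. In both cases $Y_1$ is nonsingular and $q(Y_1)=0$. By Lemma 7, $\psi(Y_1)=\mathbf f^t$.

*Natural iteration.* We obtain $Y_2=(1-u)\Gamma+u\Gamma^{-1}Y_1^2+\mathbf e_p\mathbf f^t$, so that

$$QY_2=\kappa TQ+Q\mathbf e_p\mathbf f^t. \tag{14}$$

Let $\mathbf y^t=\mathbf f^t(\zeta_1I-\kappa T)^{-1}$, which satisfies $\mathbf y^t=\mathbf y^tQ$. Since $\mathbf e_p^tP_m\mathbf e_p=1/p$, the first equation of (11) says that $\mathbf y^t\mathbf e_p=1$. By (14),
$$\mathbf y^tY_2=\kappa\mathbf y^tT+\mathbf f^t=\zeta_1\mathbf y^t.$$
Take a right eigenvector $\mathbf x$ of $Y_2$ for $\zeta_1$. By (13) and Lemma 1, $Y_3\mathbf x=R\mathbf x$, $Y_4\mathbf x=-R\mathbf x$, and so on.

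*$U$-based iteration.* Here $H(Y_1)=u\Gamma^{-1}Y_1+\mathbf e_p\mathbf f^tY_1^{-1}$, and (10) gives $\mathbf f^tY_1^{-1}=\mathbf f^tT_u^{-1}$. Let $\mathbf y^t=\mathbf f^tT^{-1}(\zeta_2I-\kappa'T)^{-1}$. Again $\mathbf y^t=\mathbf y^tQ$, whence
$$\mathbf y^t(I-H(Y_1))=\sigma\mathbf y^t-(\mathbf y^t\mathbf e_p)\,\mathbf f^tT_u^{-1}.$$
The second equation of (11) says that $\zeta_2\mathbf y^t\mathbf e_p=(1-u)\sigma$. It follows that $\mathbf y\neq0$ and
$$\mathbf y^t\big(\zeta_2(I-H(Y_1))-B_0\big)=\sigma\mathbf y^t(\zeta_2I-\kappa'T)-\sigma\mathbf f^tT^{-1}=0.$$
Thus $\zeta_2$ is an eigenvalue of $Y_2=(I-H(Y_1))^{-1}B_0$, if this matrix is defined. Since $B(\zeta_2)=\zeta_2I$, the eigenvalue persists by Lemma 1. □

To pass from $B$ to a Markov chain, we use the standard device of doubling the states to represent signs. The work lies in keeping the load small and making all the added eigenvalues dominant.

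**Proof of Theorem 6.** *Size of the coefficients.* Let $B^0$ be the polynomial (12) with $\eta=0$ and without its last term. Its degree is at most $p+2$. Since $T^p=I/4$, all the nonzero entries of $T$ are at most $1$, and $(1-u)^p\ge1/2$, we have $\|T_u^{-j}\|\le8$ for $0\le j\le p$. Hence $\|T_u^{-j}\|\le64$ for $0\le j\le2p$.

For $\eta=0$, writing $zI-T=(zI-T_u)-uT$ in (9) gives
$$\psi(z)=-\delta\,\mathbf e_p^tT\Big(z^{p+2}T_u^{-p-1}-z^2T_u^{-1}-u\sum_{j=2}^{p+1}z^jT_u^{-j}T\Big).$$
The absolute values of all the entries of its coefficients add up to at most $\delta(72+64\delta)$. Also, $\|uT^{-1}\|\le4u$. Thus the vector $\boldsymbol\beta=\sum_{i\ge1}|B_i^0|\mathbf e$ satisfies

$$\beta_j\le4\delta/p\quad(j<p),\qquad\beta_p\le80\delta. \tag{15}$$

The row sums of $B_0^0$ are at most $\gamma\le1-1/(2p)$, and the last is at most $1/2$. Therefore all row sums of $\sum_{i\ge0}|B^0_i|$ are less than $1$.

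*A stochastic majorant.* Put $M_i^0=|B_i^0|$ for $i\ge1$ and $M_0^0=B_0^0+D^0C_p$. Here $D^0$ is the positive diagonal matrix that makes $\sum_iM_i^0$ stochastic. The product of the entries of $M_0^0$ along the cycle $1\to2\to\dots\to p\to1$ is
$$\prod_j(1-\beta_j)\ge1-84\delta>3/4.$$
Following this cycle from state $p$ shows that the stationary vector of $\sum_iM_i^0$ satisfies $\alpha_j\ge\frac34\alpha_p$ for every $j$. So $\alpha_p\le4/(3p)$. The rows other than $p$ have degree $2$, and the load of $M^0$ is at most
$$8u+\frac{4}{3p}(p+2)\,80\delta<250\delta.$$

Now return to $B$, and put
$$M_i=|B_i|+\tau\mathbf e\mathbf e^t\quad(1\le i\le d),\qquad M_0=|B_0|+\tau\mathbf e\mathbf e^t+DC_p,$$
where the diagonal matrix $D$ makes the row sums of $\sum_iM_i$ equal to $1$. Choose first $\eta$ small, then $N$ large, and then $\tau>0$ small. This makes $\sum_i(i+1)\|M_i-M_i^0\|$ arbitrarily small, so we may assume that:

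(a) $M_i>|B_i|$ entrywise for $0\le i\le d$;

(b) the product of the entries of $M_0$ along the cycle exceeds $3/4$;

(c) the load of $M$ is less than $\varepsilon$;

(d) $(p+1)\sum_ii\|M_i-M_i^0\|<\delta$.

Let $G_M$ be the stochastic solution of $X=M(X)$. We may assume that its eigenvalues are simple. Indeed, the discriminant of the characteristic polynomial of $G_\theta=(1-\theta)G_M+\theta C_p$ is a polynomial in $\theta$ that is nonzero at $\theta=1$. Take a small $\theta>0$ at which it is nonzero, and replace $M_0$ by $G_\theta-\sum_{i\ge1}M_iG_\theta^i$. This preserves the row sums and (a)–(d), and the stochastic solution becomes $G_\theta$.

*The chain and its spectrum.* Define

$$A_i=\frac12\begin{pmatrix}M_i+B_i&M_i-B_i\\M_i-B_i&M_i+B_i\end{pmatrix},\qquad0\le i\le d. \tag{16}$$

These blocks are positive, their sum is stochastic, and their load equals that of $M$. They act as $M_i$ on vectors $(\mathbf x,\mathbf x)$ and as $B_i$ on vectors $(\mathbf x,-\mathbf x)$. Applying (5) to the eigenvectors of $G_M$ and $\Gamma$, we find that $G$ acts as $G_M$ on the first subspace and as $\Gamma$ on the second.

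Since $G_M\ge M_0$, property (b) implies that the diagonal entries of the stochastic matrix $G_M^p$ exceed $3/4$. By Gershgorin's theorem, its eigenvalues have modulus greater than $1/2$. The eigenvalues of $G_M$ therefore have modulus greater than $\gamma$.

The eigenvalues of $\Gamma$ have modulus $(1+\eta)\gamma^2<\gamma$ on the range of $P$, and $\gamma^2$ on the range of $Q$. Thus $G$ has simple nonzero eigenvalues, and $2p-|\mathcal D|=h$ of them are dominant. With $\Delta=(I,\,-I)$, the span of the corresponding eigenvectors is
$$\mathcal W=\{\mathbf x:\ \Delta\mathbf x\in\operatorname{range}P\}.$$

*The rate bound.* After each visit to state $p$, the finite chain $G_M$ follows the whole cycle with probability at least $3/4$. So the expected number of visits to $p$ in any $p$ consecutive times is at most $4/3$. For $\mathbf x=\mathbf e+p\,\mathbf e_p$ and $i\le p+2\le2p$, this gives
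$$\sum_{j<i}G_M^j\mathbf x\le(2p+8p/3)\mathbf e\le5p\,\mathbf e.$$
By (15) and (d),
$$\sum_{i\ge1}M_i\sum_{j<i}G_M^j\mathbf x\le5p\,\boldsymbol\beta+\delta\mathbf e\le401\delta\,\mathbf x.$$
Hence $S(1)$ maps the positive vector $(\mathbf x,\mathbf x)$ to at most $401\delta$ times itself, and $\rho(S(1))<\varepsilon$.

*The iterates.* Let $X_0=G\widehat\Pi$, where $\widehat\Pi$ is any projector onto $\mathcal W$. Since $\widehat\Pi$ fixes $\ker\Delta$, we have $\Delta\widehat\Pi=\Pi\Delta$ for a projector $\Pi$ onto the range of $P$. Thus $\Delta X_0=Y_0\Delta$ with $Y_0=\Gamma\Pi$.

Moreover, $\Delta A_i=B_i\Delta$, and a nonsingular matrix that leaves $\ker\Delta$ invariant induces a nonsingular matrix on the quotient. By induction, $\Delta X_n=Y_n\Delta$ for each of the three iterations, as long as $X_n$ is defined. The natural and traditional iterates are always defined, because $\|A_1\|<1$.

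Since $\Delta$ is onto, the eigenvalues of $Y_n$ and of $Y_{n+1}-Y_n$ are eigenvalues of $X_n$ and of $X_{n+1}-X_n$, respectively. Lemma 9 now gives statements 1 and 2. □

## 5 Starts of higher rank and shifted equations

Theorem 2 gives convergent starts when the rank is unrestricted. The next result shows that the extra rank needed can be proportional to the block size.

**Corollary 10** *There are a constant $c>0$ and positive recurrent chains of arbitrarily large block size $k'$, with $G$ diagonalizable and $h'<k'$ dominant eigenvalues, that have the following property. If $X_0$ shares the $h'$ dominant eigenpairs and the natural iteration converges, then $\operatorname{rank}X_0\ge h'+ck'$.*

**Proof.** Fix a chain constructed in Theorem 6. In (16), replace $B_i$ by $I_s\otimes B_i$ and $M_i$ by $((1-\theta)I_s+\theta\mathbf e\mathbf e^t/s)\otimes M_i$, with $\theta>0$ small. Properties (a) and (c) remain true, and (b) holds on each of the $s$ cycles. Make the eigenvalues of $G_M$ simple as before. We obtain $k'=sk$ and $h'=sh$.

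The proof of Lemma 7 and the derivation of (14) apply with $T,\Gamma,P_m,\mathbf e_p,\mathbf f^t$ replaced by their Kronecker products with $I_s$. For every spectral start, $\zeta_1$ is therefore an eigenvalue of $Y_2$ of geometric multiplicity at least $s$.

Let $X_0$ share the dominant eigenpairs and have rank $h'+r$. Since $\ker X_0\cap\mathcal W=\{0\}$, there is a projector $\Pi$ onto $\mathcal W$ that vanishes on $\ker X_0$. Then $X_0-G\Pi$ vanishes on $\mathcal W\oplus\ker X_0$, so its rank is at most $r$.

Telescoping the powers gives $\operatorname{rank}(A(X)-A(X'))\le d^2\operatorname{rank}(X-X')$. The matrices $Y_2$ induced by the starts $X_0$ and $G\Pi$ thus differ by rank at most $d^4r$. If $d^4r<s$, both have the eigenvalue $\zeta_1$, and (13) prevents convergence. We may take $c=1/(kd^4)$. □

The multiple shift of [3, Theorem 3.2] moves $\lambda_1,\dots,\lambda_h$ to zero. It replaces $A$ by the matrix polynomial $\widetilde A$ defined by
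$$zI-\widetilde A(z)=(zI-A(z))\big(I+W(zI-\Lambda)^{-1}\Lambda V^t\big),\qquad V^tW=I.$$

**Corollary 11** *For the chain of Theorem 6, shift the $h$ dominant eigenvalues to zero. For every $V$, the sequence $\widetilde X_{n+1}=\widetilde A(\widetilde X_n)$, $\widetilde X_0=0$, has no limit.*

**Proof.** Let $X_n$ be the natural iterates for (1) from $X_0=W\Lambda V^t$, and put $\widetilde G=G-X_0$. By (4), $zI-\widetilde A(z)=(I-S(z))(zI-\widetilde G)$. Hence
$$X_{n+1}-G=\sum_jS_j(X_n-G)X_n^j,\qquad\widetilde X_{n+1}-\widetilde G=\sum_jS_j(\widetilde X_n-\widetilde G)\widetilde X_n^j.$$
By Lemma 1, $X_n-G$ vanishes on $\mathcal W$. The range of $(X_n-X_0)^j-X_n^j$ lies in $\mathcal W$, because $X_n$ leaves $\mathcal W$ invariant and $X_0$ maps into it. Induction gives $\widetilde X_n=X_n-X_0$, and Theorem 6 applies. □

These are worst case results, and they do not conflict with the good behavior reported in [4]. Our examples use rare, long upward jumps. The chain of Theorem 6 also has a very large block size and a small gap between $|\lambda_h|$ and $|\lambda_{h+1}|$. We have not determined the least $h$ for which a single chain defeats every spectral start. By Theorem 2 it is at least $3$.

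## References

[1] D. A. Bini, G. Latouche, and B. Meini. *Numerical Methods for Structured Markov Chains*. Oxford University Press, 2005.

[2] D. A. Bini, G. Latouche, and B. Meini. A family of fast fixed point iterations for M/G/1-type Markov chains. *IMA J. Numer. Anal.*, 42, 2022. arXiv:2008.11051.

[3] D. A. Bini and B. Meini. Generalization of the Brauer theorem to matrix polynomials and matrix Laurent series. arXiv:1512.07118, 2015.

[4] P. Favati and B. Meini. On functional iteration methods for solving nonlinear matrix equations arising in queueing problems. *IMA J. Numer. Anal.*, 19:39–49, 1999.

[5] C.-H. Guo. On the numerical solution of a nonlinear matrix equation in Markov chains. *Linear Algebra Appl.*, 288:175–186, 1999.

[6] C. He, B. Meini, and N. H. Rhee. A shifted cyclic reduction algorithm for quasi-birth-death problems. *SIAM J. Matrix Anal. Appl.*, 23:673–691, 2001.

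[7] B. Meini. New convergence results on functional iteration techniques for the numerical solution of M/G/1 type Markov chains. *Numer. Math.*, 78:39–58, 1997.

[8] M. F. Neuts. *Structured Stochastic Matrices of M/G/1 Type and Their Applications*. Marcel Dekker, New York, 1989.

[9] W. Rudin. Projections on invariant subspaces. *Proc. Amer. Math. Soc.*, 13:429–432, 1962.
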